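\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\T}{^{\!\top}}
\newcommand{\veps}{\varepsilon}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\dbar}{\bar{\bm{d}}}
\newcommand{\Qm}{\bm{Q}}
\newcommand{\Xm}{\bm{X}}
\newcommand{\Um}{\bm{U}}
\newcommand{\Pm}{\bm{P}}
\newcommand{\Zm}{\bm{Z}}
\newcommand{\Pim}{\bm{\Pi}}
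\newcommand{\one}{\bm{1}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gor}{g_{\mathrm{or}}}
\newcommand{\Sor}{\bm{\Sigma}_{\mathrm{or}}}
\newcommand{\Sex}{\bm{\Sigma}_{\mathrm{ex}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Rank-one cost of exact distribution-free inference for signal parameters
in fixed designs of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive estimators match an oracle that knows the noise density, but their confidence
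intervals are valid only in the limit. Permutation intervals are valid at every sample size,
but their efficiency in the presence of many nuisance coefficients has been unknown. We show
that one interval can have both properties, and we determine the cost. For a linear signal
model in an arbitrary fixed design, we construct intervals that keep their level at every $n$
under every exchangeable noise law. For independent noise with a fourth moment and Fisher
information $J$, their length is asymptotically that of the normal interval with covariance
$\Sex=\Sor+\{J(1-\pi)\}^{-1}\Qm^{-1}\dbar\dbar\T\Qm^{-1}$. Here $\Sor=\Qm^{-1}/J$ is the
Cram\'er--Rao bound, $\Qm$ and $\dbar$ are the second moment and the mean of the regressors,
and $\pi=\dbar\T\Qm^{-1}\dbar$. This length is asymptotically minimax among intervals with
guaranteed coverage. Exactness therefore has no first-order cost for contrasts orthogonal to
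$\Qm^{-1}\dbar$, which include all slopes in a model with an intercept. The accompanying
estimator is exactly unbiased and attains $\Sex$. The only design condition is that the largest
leverage tends to zero, at any rate, so the number of parameters may be any $o(n)$. For every
non-Gaussian law this condition is also necessary for attaining $\Sex$. The main tool is a
random permutation of prescribed order, drawn with Gram-determinant weights, whose powers carry
any design to nearly orthogonal copies of itself.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem}

Non-Gaussian noise allows signal parameters to be estimated more accurately than by least
squares. The noise law is seldom known, so the gain has to be learned from the record that is
being analysed. The question is how much of the oracle's accuracy can be stated with a
confidence level that holds whatever the noise is.

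\citet{zab} studied one part of this question. For a fixed number of parameters and a fixed
fractional-power basis, he showed that estimating the noise moments adds the term
$c_2(1-\gor)\Qm^{-1}\dbar\dbar\T\Qm^{-1}$ to the asymptotic covariance of a polynomial
estimator. Here $c_2$ is the noise variance and $\gor$ is the ratio of the oracle variance to
the least-squares variance. That theorem describes one estimator, and only in the limit. In the
accompanying simulations the corrected $95\%$ region has coverage as low as $0.704$ at $n=200$.
With many parameters a second difficulty arises. A nonlinear function of the residuals can
have a bias of order $p/n$, which exceeds the standard error once $p\gg\sqrt n$.

We require the stated coverage at every sample size and under every noise law, and we ask for
the shortest interval among all procedures with this property. Theorem~\ref{thm:main} shows
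that the answer is the normal interval with covariance
\begin{equation}\label{eq:Sex}
\Sex=\Sor+\frac{1}{J(1-\pi)}\,\Qm^{-1}\dbar\dbar\T\Qm^{-1},
\qquad \Sor=\frac{\Qm^{-1}}{J},\qquad \pi=\dbar\T\Qm^{-1}\dbar ,
\end{equation}
where $J$ is the Fisher information of the noise. The direction found by \citet{zab} thus
carries the entire first-order cost of not knowing the noise, even when finite-sample validity
is demanded and the oracle knows the whole density. If $\pi=1$, as in a model with an
intercept, the cost is infinite in this direction and zero on its orthogonal complement.

The number of parameters may grow. Apart from full rank, the design only has to satisfy the
condition of \citet{huber73} that the largest leverage tends to zero. No randomness, balance or
logarithmic margin is required of the design, and no symmetry or smoothness beyond $J<\infty$
is required of the noise. Theorem~\ref{thm:leverage} shows that the condition cannot be
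weakened: for non-Gaussian noise, no estimator attains~\eqref{eq:Sex} without it, even if the
density is known.

The procedure fits the signal together with $K-1$ permuted copies of its design. The true
coefficients of the copies are zero, so their estimates are observed errors, and by symmetry
they have the law of the unobserved error of the signal estimate. Their quantiles give the
interval and their mean removes the bias. The difficulty is that the copies may be nearly
collinear with the design or may create points of high leverage. Theorem~\ref{thm:sep}
constructs a permutation that avoids both effects for every design.

\begin{remark}[Linear signals]
The signal is linear in its parameters. Examples are harmonics of given frequencies, splines,
impulse responses and factorial layouts. An unknown frequency is not covered
(Section~\ref{sec:limits}).
\end{remark}

\subsection{Related results}

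We review adaptive estimation, regression with many parameters and exact inference, and then
name the sources of the techniques.

\subsubsection{Adaptive estimation}
For a fixed number of parameters, the known-density bound is attained without knowledge of the
density for a symmetric location \citep{stone} and for regression slopes
\citep{bickel82,koul}. \citet{schick} gives the efficiency theory for mean-zero errors.
Recent constructions are those of \citet{feng} and \citet{liumu}. All these results concern
limit laws. Adaptive rank tests \citep{hajek62} combine efficiency with exactness when the null
hypothesis leaves the observations exchangeable, which nuisance slopes in general prevent.

\subsubsection{Many parameters}
\citet{huber73} showed that, for non-Gaussian errors, all least-squares contrasts are
asymptotically normal exactly when the largest leverage $h$ tends to zero. He also pointed out
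the bias of $M$-estimators under asymmetric noise. \citet{portnoy} proved normality of
$M$-estimators for $(p\log n)^{3/2}=o(n)$ under further design conditions, and \citet{mammen}
obtained an expansion with a bias term when $hn^{1/3}(\log n)^{2/3}\to0$. For $p$ proportional
to $n$, \citet{lbek} prove normality about the mean of the estimator on a restricted class of
designs. \citet{cattaneo} study the corresponding bias of two-step estimators. None of these
works gives finite-sample coverage.

\subsubsection{Exact inference with nuisance coefficients}
The closest method is the cyclic permutation test of \citet{leibickel}. It builds linear
statistics whose joint null law is invariant under cyclic shifts, and Lemma~\ref{lem:exact}
applies their invariance argument to a nonlinear estimator. The power of their test depends on
the ordering of the observations, which they choose by a heuristic search.
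Theorem~\ref{thm:sep} supplies an ordering with a guarantee for every design. Designs augmented
by permuted copies also underlie the test of \citet{wen}, which is valid for $p<n/2$ and has
rate-optimal power, and that of \citet{guan}, whose guaranteed level is $2\alpha$; see also
\citet{lizhou}. \citet{koning} observed that subgroups with nearly orthogonal orbits give
powerful invariance tests. We know of no earlier exact interval that is proved to reach the
Cram\'er--Rao length with a growing number of nuisance coefficients. Nonlinear unbiased
estimators under independent identically distributed errors are discussed by \citet{leiwool}
and \citet{potscher}.

\subsubsection{Techniques}
Determinant weights come from volume sampling of rows \citep{avron,derezinski}; here they are
placed on permutations. Averages of determinants over permutations were computed by \citet{mss}
in their construction of Ramanujan graphs, and \citet{hall} related such formulas to
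irreducible exterior powers. The sampler in Appendix~\ref{app:sampler} follows the idea of
\citet{cohen}. The lower bounds use the arguments of \citet{bahadur} and \citet{pratt}, and a
second-order form of the van Trees inequality \citep{gill}.

\section{Model, noise, basis and notation}\label{sec:model}

The observations are
\begin{equation}\label{eq:model}
\by=\Xm\bth+\beps\in\R^n ,
\end{equation}
where $\Xm$ is a fixed $n\times p$ matrix of rank $p$ with rows $\bm d_i\T$. Put
$\Qm=n^{-1}\sum_i\bm d_i\bm d_i\T$ and $\dbar=n^{-1}\sum_i\bm d_i$. These quantities depend on
$n$ and need not converge. The number $\pi$ in~\eqref{eq:Sex} lies in $[0,1]$. It equals one
exactly when $\one$ is in the column space of $\Xm$, and then $\Xm\Qm^{-1}\dbar=\one$. Scalar
functions act on vectors coordinatewise.

Let $\Um$ be an $n\times q$ orthonormal basis of the column space of the centered design
$\Xm_c=\Xm-\one\dbar\T$. Thus $q\in\{p-1,p\}$, and we assume $q\ge1$. The signal is
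$\Xm\bth=(\dbar\T\bth)\one+\Um\bbe$ with $\bbe=\Um\T\Xm\bth$. The leverages $h_i$ are the
diagonal entries of $\bm H=\Um\Um\T$, and $h=\max_ih_i$. The usual leverages of the regression
on $\one$ and $\Xm$ are $h_i+1/n$.

The target is a contrast $\tau=\ba\T\bth$ with $\ba\ne\bm0$. Define
\begin{equation}\label{eq:v}
v(\ba)=\ba\T\Qm^{-1}\ba+\frac{(\ba\T\Qm^{-1}\dbar)^2}{1-\pi},
\end{equation}
with $0/0=0$ and $x/0=\infty$ for $x>0$. If $v(\ba)<\infty$, there is a unique vector
$\bc=\Um\bm b$ with $\Xm\T\bc=\ba$, and
\begin{equation}\label{eq:c}
\tau=\bc\T\Xm\bth=\bm b\T\bbe,\qquad \norm\bc^2=v(\ba)/n .
\end{equation}
For $\pi<1$ this vector is $\Xm_c(\Xm_c\T\Xm_c)^{-1}\ba$, and the Sherman--Morrison formula
gives its norm. For $\ba\perp\Qm^{-1}\dbar$ it is $\Xm(n\Qm)^{-1}\ba$. The leverage of the
contrast is
\[
\ell(\ba)=\norm\bc^{-2}\sum_ic_i^2h_i .
\]
Since $c_i^2\le h_i\norm\bc^2$ and $\sum_ih_i=q$,
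\begin{equation}\label{eq:ell}
\max_i c_i^4/\norm\bc^4\le\ell(\ba)\le h,\qquad q/n\le h .
\end{equation}

Let $\mathcal F$ be the class of laws with mean zero, variance $c_2>0$ and finite fourth moment
$m_4$. The Fisher information of $F$ is
\begin{equation}\label{eq:J}
J=\sup\bigl\{(\E\phi'(\veps))^2/\E\phi(\veps)^2:\ \phi\in C_c^1,\ \E\phi(\veps)^2>0\bigr\}.
\end{equation}
It is finite exactly when $F$ has an absolutely continuous density $f$ whose score
$\psi=-f'/f$ is square integrable, and then $J=\E\psi(\veps)^2$ \citep[Sect.~4.4]{huber81}. In
that case we write
\[
\sigma_n^2=\frac{v(\ba)}{nJ}=\frac{\norm\bc^2}{J},
\]
which is $\ba\T\Sex\ba/n$ when $\pi<1$.

A confidence set for $\tau$, possibly randomized, is called \emph{exact} if it contains $\tau$
with probability at least $1-\alpha$ for every $\bth$ and for independent errors with any
common law in $\mathcal F$. Its length $|\cdot|$ is Lebesgue measure. For a given $F$, we write
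$\Prob_{\bth,s}$ for the law of $\Xm\bth+s\one+\beps$, in which the noise has an offset $s$.
The standard normal distribution function is $\Phi$, its quantiles are $z_t$, and
$\alpha\in(0,1)$ is fixed.

The basis is any sequence $\varphi_1,\varphi_2,\dots$ of $C^2$ functions with $|\varphi_j'|\le1$
and $|\varphi_j''|\le1$ that includes $\cos(\omega x)/(1+\omega^2)$ and
$\sin(\omega x)/(1+\omega^2)$ for every rational $\omega>0$. Other functions may come first,
for example multiples of the smoothed signed powers $x(1+x^2)^{(t-1)/2}$ with $0\le t<1$.

\subsection{Regularity conditions}

Coverage and unbiasedness will not need the following conditions. They are used for the
statements about accuracy.

\begin{assumption}\label{ass:reg}
Along a sequence of designs and contrasts:
\begin{enumerate}
\item $v(\ba)<\infty$;
\item $\ell(\ba)+q/n\le\delta_n\le2^{-12}$, where $\delta_n\to0$;
\item the errors are independent with a fixed law $F\in\mathcal F$;
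\item $J<\infty$.
\end{enumerate}
\end{assumption}

The number $\delta_n$ is computed from the design and is available to the procedure. If
$h\to0$, then by~\eqref{eq:ell} the choice $\delta_n=2h$ eventually serves all contrasts at
once. Below, $C$ denotes constants that depend only on an upper bound for $m_4$.

\section{The oracle score and its variance}\label{sec:oracle}

For a law $G$ and weights $\bw\in\R^S$, put
\begin{equation}\label{eq:V}
\chi_{\bw,G}(x)=x+\sum_{j=1}^Sw_j\bigl\{\varphi_j(x)-x\,\E_G\varphi_j'\bigr\},
\qquad V(\bw,G)=\Var_G\chi_{\bw,G}.
\end{equation}
Each such score has $\E_G\chi_{\bw,G}'=1$, and $\bw=\bm0$ corresponds to least squares. The
function $V(\cdot,G)$ is a convex quadratic, so the weights
\begin{equation}\label{eq:w}
\bw(G)=\arg\min_{\norm\bw_1\le S}\bigl\{V(\bw,G)+\norm\bw^2/S\bigr\}
\end{equation}
are uniquely defined. For the true law we write $\bw^*=\bw(F)$, $\chi_S=\chi_{\bw^*,F}$ and
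$\gamma_S=\Var\chi_S(\veps)$.

\begin{lemma}\label{lem:oracle}
For every $F\in\mathcal F$ we have $\gamma_S\le c_2$ and $\gamma_S\to1/J$ as $S\to\infty$,
where $1/\infty=0$. If $J<\infty$, then $\Var[\chi_S(\veps)-\psi(\veps)/J]=\gamma_S-1/J$.
\end{lemma}

\begin{proof}
Comparison with $\bw=\bm0$ gives $\gamma_S\le c_2$. Comparison with a fixed finite vector $\bw$
gives $\gamma:=\limsup\gamma_S\le V(\bw,F)$. Let $\phi$ be a trigonometric polynomial with
rational frequencies and $\E\phi'=1$. Its weights give $V=\Var\phi$. By scaling,
$\gamma(\E\phi')^2\le\E\phi^2$ for all trigonometric polynomials with rational frequencies.
Every function in $C^1_c$ is, together with its derivative, a bounded pointwise limit of such
polynomials: extend it periodically with a large period that is an integer multiple of the
period of $\cos x$, and take Fej\'er means. Hence $\gamma\le1/J$ by~\eqref{eq:J}. If
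$J<\infty$, integration by parts gives $\Cov(\chi_S,\psi)=\E\chi_S'=1$. This yields the last
identity, and with it $\gamma_S\ge1/J$.
\end{proof}

\section{The feasible scheme as a regression on permuted copies}\label{sec:feasible}

Let $K\ge2$. Call an $n\times n$ permutation matrix $\Pm$ \emph{admissible} if $\Pm^K=\bm I$
and
\[
\Zm=[\Um,\ \Pm\Um,\ \dots,\ \Pm^{K-1}\Um]
\]
has full column rank. Let $\Pim$ be the orthogonal projection onto the span of $\one$ and
$\Zm$. Given an admissible $\Pm$ chosen independently of the noise, the scheme has four steps.
\begin{enumerate}
\item Compute the residuals $\bm r=(\bm I-\Pim)\by$ and their empirical law $\hat F$.
\item Compute $\hat\bw=\bw(\hat F)$ from~\eqref{eq:w}, and put
      $\hat\phi=\sum_{j\le S}\hat w_j\varphi_j$.
\item Compute $(\Zm\T\Zm)^{-1}\Zm\T\{\by+\hat\phi(\bm r)\}$, split it into blocks
      $\hat\bbe_0,\dots,\hat\bbe_{K-1}\in\R^q$, and put $\hat\tau_k=\bm b\T\hat\bbe_k$.
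\item Let $j_\alpha=\lfloor\alpha K/2\rfloor$. Let $\hat\tau^-$ and $\hat\tau^+$ be the
      $j_\alpha$th smallest and the $j_\alpha$th largest of $\hat\tau_1,\dots,\hat\tau_{K-1}$.
      Report
      \begin{equation}\label{eq:output}
      \hat\tau=\hat\tau_0-\frac1{K-1}\sum_{k=1}^{K-1}\hat\tau_k,\qquad
      \hat{\mathcal C}=[\hat\tau_0-\hat\tau^+,\ \hat\tau_0-\hat\tau^-],
      \end{equation}
      with $\hat{\mathcal C}=\R$ if $j_\alpha=0$.
\end{enumerate}

\begin{lemma}[Exactness]\label{lem:exact}
Let the errors be exchangeable. Put $\bm e_0=\hat\bbe_0-\bbe$ and $\bm e_k=\hat\bbe_k$ for
$k\ge1$. The vector $(\bm e_0,\dots,\bm e_{K-1})$ does not depend on $\bth$ or on an offset of
the noise, and its law given $\Pm$ is invariant under cyclic shifts. Consequently:
\begin{enumerate}
\item for every measurable $\mathcal N:\R^q\to\R$ and $1\le j<K$, the probability that
      $\mathcal N(\hat\bbe_0-\bbe)$ exceeds the $j$th largest of
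      $\mathcal N(\hat\bbe_1),\dots,\mathcal N(\hat\bbe_{K-1})$ is at most $j/K$;
\item $\Prob(\tau\in\hat{\mathcal C})\ge1-\alpha$;
\item $\E\hat\tau=\tau$ if $\E|\veps_1|<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The span of $\Zm$ is invariant under $\Pm$, so $\Pim$ commutes with $\Pm$. Let $\bm D$ be the
first block of $\Zm(\Zm\T\Zm)^{-1}$. It is the unique matrix with columns in the span of $\Zm$
such that $\Um\T\bm D=\bm I$ and $(\Pm^k\Um)\T\bm D=\bm0$ for $1\le k<K$. Therefore block $k$
is $\Pm^k\bm D$. Since $\Zm\T\one=\bm0$ and $\bm r=(\bm I-\Pim)\beps$,
\[
\bm e_k=\bm D\T\Pm^{-k}\{\beps+\hat\phi(\bm r)\}.
\]
Replacing $\beps$ by $\Pm^{-k}\beps$ permutes the residuals and leaves $\hat F$ unchanged.
Hence
\begin{equation}\label{eq:shift}
\bm e_k(\beps)=\bm e_0(\Pm^{-k}\beps),
\end{equation}
and exchangeability gives the cyclic invariance.

The event in item~1 says that at most $j$ indices $l$, including $l=0$, satisfy
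$\mathcal N(\bm e_l)\ge\mathcal N(\bm e_0)$. Its $K$ cyclic shifts have equal probabilities,
and at most $j$ of them occur at once. This proves item~1. Item~2 is item~1 for
$\mathcal N(\bx)=\pm\bm b\T\bx$. In item~3 the $\bm e_k$ are integrable, because the
$\varphi_j$ are Lipschitz and $\hat\bw$ is bounded, and they have a common mean.
\end{proof}

\begin{remark}[Other scores and joint regions]\label{rem:any}
For items~1 and~2 it only matters that $\hat\phi$ is determined by $\hat F$. They therefore
also hold for the fractional-power score of \citet{zab}, with a shape parameter selected from
the residuals and with weights of any bias. Taking $\mathcal N$ to be a norm gives exact joint
regions. For example, $\mathcal N(\bx)=\norm{\Um\bx}_\infty$ gives a simultaneous band for the
centered signal.
\end{remark}

\section{Main result}\label{sec:main}

Put $\bu=\bm D\bm b$, the shortest vector with $\Um\T\bu=\bm b$ and $(\Pm^k\Um)\T\bu=\bm0$ for
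$1\le k<K$. The accuracy of the scheme depends on the distance from $\bu$ to $\bc$ and on the
enlarged leverages $\Pi_{ii}$.

\subsection{Separating the copies from the design}\label{sec:sep}

Suppose that $\eta:=K^2q/n\le1/16$, and let $m=\lfloor n/K\rfloor$. We write
$\Gr(\bm Y)=\det(\bm Y\T\bm Y)$ for the Gram determinant. The permutation is drawn as follows.
\begin{enumerate}
\item[(a)] Draw disjoint blocks $B_0,\dots,B_{K-1}\subset\{1,\dots,n\}$ of size $m$ uniformly.
      Let $\mathcal H$ be the space of vectors that vanish outside the blocks and sum to zero on
      each block. Let $\bm M$ be the projection onto the orthogonal complement of $\mathcal H$
      in $\one^\perp$. Repeat the draw until the Frobenius norm satisfies
      $\norm{\bm M\Um}_F^2\le1/2$.
\item[(b)] Take the rows of $\Um$ in $B_l$, subtract their mean, and let $\bm A_l$ be an
      $m\times q_l$ orthonormal basis of the resulting column space. Reorder the blocks by
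      $m\times m$ permutation matrices $\bm R_0,\dots,\bm R_{K-1}$, drawn jointly with
      probability proportional to
      \begin{equation}\label{eq:weight}
      \Gr[\bm R_0\bm A_0,\ \dots,\ \bm R_{K-1}\bm A_{K-1}].
      \end{equation}
\item[(c)] Let $\Pm$ send the $i$th element of $B_l$, in the new order, to the $i$th element of
      $B_{l+1}$, with $l$ taken modulo $K$. The remaining indices are fixed.
\end{enumerate}
Appendix~\ref{app:sampler} shows that step~(b) takes polynomially many arithmetic operations.

\begin{theorem}[Separation]\label{thm:sep}
Let the design be arbitrary, with $\eta\le1/16$. For every fixed $\bz\perp\one$ there is a
random vector $\tilde\bz\perp\one$ such that
\begin{equation}\label{eq:sep}
\Um\T\tilde\bz=\Um\T\bz,\qquad
(\Pm^k\Um)\T\tilde\bz=\bm0\quad(1\le k<K),\qquad
\E\norm{\tilde\bz-\bz}^2\le14\eta\norm\bz^2 .
\end{equation}
Moreover, $\Pm$ is admissible with probability one, and
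\begin{equation}\label{eq:sep2}
\E\norm{\bu-\bc}^2\le14\eta\norm\bc^2,\qquad \E\,\Pi_{ii}\le h_i+15\eta\quad(1\le i\le n).
\end{equation}
\end{theorem}

\begin{proof}
\emph{A determinant identity.} Let $W=\one^\perp\subset\R^m$ and $N=m-1$, and write
$(t)_j=t(t-1)\cdots(t-j+1)$. For $0\le j\le N$ the exterior power $\wedge^jW$ is an absolutely
irreducible representation of the symmetric group \citep[Prop.~3.12]{fulton}. Let $\bm A$ have
$j$ orthonormal columns in $W$, and let $\bm R$ be a uniform permutation matrix. By Schur's
lemma, the wedge product of the columns of $\bm R\bm A$ has second-moment operator
$\binom Nj^{-1}\bm I$. For a projection $\bm\Gamma$ of rank $t$ in $W$, it follows that
\[
\E\Gr(\bm\Gamma\bm R\bm A)=\binom Nj^{-1}\tr\wedge^j\bm\Gamma=\frac{(t)_j}{(N)_j}.
\]
Also $\Gr[\bm Y,\bm R\bm A]=\Gr(\bm Y)\Gr(\bm\Gamma\bm R\bm A)$ when $\bm\Gamma$ projects onto
the complement of the columns of $\bm Y$ in $W$. Fix $l$ and put $d=\sum_{k\ne l}q_k$.
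Integrate over independent uniform $\bm R_k$, $k\ne l$, one at a time. For any $\bm Y$ with $t$
orthonormal columns in $W$ and $t+d\le N$, we obtain
\begin{equation}\label{eq:det}
\E_{\mathrm{unif}}\Gr\bigl[\bm Y,(\bm R_k\bm A_k)_{k\ne l}\bigr]
=\frac{(N-t)_d}{\prod_{k\ne l}(N)_{q_k}} .
\end{equation}
The condition $\eta\le1/16$ gives $N-Kq\ge7n/(8K)$, so
\begin{equation}\label{eq:ratio}
\frac{Kq}{N-Kq}\le\frac87\eta .
\end{equation}
In particular, the weights~\eqref{eq:weight} have a positive sum.

\emph{Centering within blocks.} The rank of $\bm M$ is at most $2K-2$. Under a uniform draw,
symmetry gives $\E\norm{\bm M\bz}^2\le(2K/n)\norm\bz^2$ for $\bz\perp\one$. Thus
$\E\norm{\bm M\Um}_F^2\le\eta$, and step~(a) accepts with probability at least $7/8$. After
acceptance, $\E\norm{\bm M\bz}^2\le\frac87\eta\norm\bz^2$. Put $\Um_1=(\bm I-\bm M)\Um$. Then
$\Um\T\Um_1=\Um_1\T\Um_1\succeq\bm I/2$, and we may define
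\[
\bz'=(\bm I-\bm M)\bz+\Um_1(\Um_1\T\Um_1)^{-1}\Um\T\bm M\bz .
\]
This vector lies in $\mathcal H$ and satisfies $\Um\T\bz'=\Um\T\bz$. Its second term has
squared norm at most $2\norm{\Um\T\bm M\bz}^2\le\norm{\bm M\bz}^2$. Hence
\begin{equation}\label{eq:zprime}
\norm{\bz'}^2\le2\norm\bz^2,\qquad
\E\norm{\bz'-\bz}^2\le2\E\norm{\bm M\bz}^2\le\tfrac{16}7\eta\norm\bz^2 .
\end{equation}

\emph{Correction within a block.} Condition on the blocks and on $\bm R_l$. Let $\bx\in W$ be
the restriction of $\bz'$ to $B_l$, in the new order. Write $\bx=\bx_1+\bx_2$, where $\bx_1$
lies in the span of $\bm R_l\bm A_l$ and $\bx_2$ is orthogonal to it. We correct the two parts
separately. By homogeneity we may treat each as a unit vector.

Choose an orthonormal basis of the span of $\bm R_l\bm A_l$ that starts with $\bx_1$. Together
with the columns of $\bm R_k\bm A_k$, $k\ne l$, it forms a system that is linearly independent
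with probability one. Let $\tilde\bx_1$ be the vector dual to $\bx_1$ in this system. It is
orthogonal to every $\bm R_k\bm A_k$ with $k\ne l$, and its projection onto the span of
$\bm R_l\bm A_l$ is $\bx_1$. By Cramer's rule, $\norm{\tilde\bx_1}^2$ is the Gram determinant
of the system without $\bx_1$, divided by~\eqref{eq:weight}. This denominator cancels the
sampling weight. Identity~\eqref{eq:det} with $t=q_l-1$ and $t=q_l$ then gives
\[
\E\norm{\tilde\bx_1-\bx_1}^2=\E\norm{\tilde\bx_1}^2-1
\le\frac{(N-q_l+1)_d}{(N-q_l)_d}-1=\frac d{N-q_l+1-d}.
\]
The inequality accounts for orderings of weight zero.

Let $\tilde\bx_2$ be the projection of $\bx_2$ onto the orthogonal complement of the whole
system. Its squared norm is the Gram determinant of the system with $\bx_2$ appended, divided
by~\eqref{eq:weight}. Therefore
\[
\E\norm{\tilde\bx_2-\bx_2}^2=1-\frac{(N-q_l-1)_d}{(N-q_l)_d}=\frac d{N-q_l}.
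\]
By~\eqref{eq:ratio}, the vector $\tilde\bx=\tilde\bx_1+\tilde\bx_2\in W$ satisfies
$\E\norm{\tilde\bx-\bx}^2\le\frac{16}7\eta\norm\bx^2$. It is orthogonal to $\bm R_k\bm A_k$ for
$k\ne l$, and $\tilde\bx-\bx$ is orthogonal to $\bm R_l\bm A_l$.

Assemble the corrected blocks into $\tilde\bz\in\mathcal H$. On $B_l$, the centered columns of
$\Pm^k\Um$ lie in the span of $\bm R_{l-k}\bm A_{l-k}$. This gives both identities
in~\eqref{eq:sep}. By~\eqref{eq:zprime},
$\E\norm{\tilde\bz-\bz}^2\le2(\frac{16}7+\frac{32}7)\eta\norm\bz^2\le14\eta\norm\bz^2$.

\emph{The remaining claims.} Suppose that $\sum_k\Pm^k\Um\bm b_k=\bm0$. The inner product with
$\tilde\bz$ for $\bz$ equal to each column of $\Um$ gives $\bm b_0=\bm0$. Multiplying the
relation by $\Pm^{-k}$ gives $\bm b_k=\bm0$ in the same way. So $\Pm$ is admissible.

The vector $\tilde\bc$ satisfies the constraints that define $\bu$, and both vectors project to
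$\bc$ on the span of $\Um$. Hence
$\norm{\bu-\bc}^2=\norm\bu^2-\norm\bc^2\le\norm{\tilde\bc}^2-\norm\bc^2=\norm{\tilde\bc-\bc}^2$.
Finally, let $\bz$ be the component of the $i$th coordinate vector orthogonal to $\one$ and
$\Um$. Then $\Pim\tilde\bz=\bm0$, so
$\Pi_{ii}=1/n+h_i+\norm{\Pim(\bz-\tilde\bz)}^2$. Taking expectations proves~\eqref{eq:sep2}.
\end{proof}

The proof does not bound the smallest eigenvalue of $\Zm\T\Zm$. It computes the required
entries of the inverse in expectation, which is why no factor $\log p$ appears.

\subsection{Influence of the residuals and the estimated weights}

Write $e_k=\bm b\T\bm e_k$, so that $e_0=\hat\tau_0-\tau$ and $e_k=\hat\tau_k$ for $k\ge1$.

\begin{lemma}\label{lem:expand}
Fix an admissible $\Pm$, and let the errors be independent with law $F\in\mathcal F$. There is
a random variable $\hat m$, the same for all $k$, such that
\begin{equation}\label{eq:expand}
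\E\bigl\{e_k-\hat m-(\Pm^k\bu)\T\chi_S(\beps)\bigr\}^2
\le CS^5\Bigl\{\sum_iu_i^2\Pi_{ii}+(Kq/n)^{1/4}\norm\bu^2\Bigr\}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:expand}. It bounds the variance of the nonlinear remainder
and makes no attempt to bound its mean. The mean goes into $\hat m$, which cancels in both
formulas of~\eqref{eq:output}.

\begin{remark}[The common term can dominate]
Split the first half of the sample into $q$ equal groups, let the second half be one group, and
give each group its own mean. The difference between the halves has $c_i=\pm n^{-1/2}$. For
ordinary least-squares residuals, a quadratic correction has expectation
$\E\sum_ic_ir_i^2=-c_2\sum_ic_ih_i=-c_2(q-1)/\sqrt n$. Centering the squares does not change
it, because $\bc\perp\one$. The standard error is of order one, so this bias dominates
throughout the range $\sqrt n\ll q\ll n$, in which $h\to0$.
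\end{remark}

\subsection{The rank-one theorem for exact inference}

From now on $\Pm$ is drawn as in Section~\ref{sec:sep}, and
\begin{equation}\label{eq:tuning}
K=\lfloor(n/q)^{1/3}\rfloor,\qquad S=\lceil\log(1/\delta_n)\rceil .
\end{equation}
Then $\eta\le\delta_n^{1/3}\le1/16$. Neither choice depends on the noise law. Expectations
include the draw of $\Pm$.

\begin{theorem}\label{thm:main}
The interval $\hat{\mathcal C}$ is exact and the estimator $\hat\tau$ is unbiased. Under
Assumption~\ref{ass:reg} the following hold.
\begin{enumerate}
\item Uniformly in $\bth$ and $s$,
      \[
      \E_{\bth,s}\Bigl|\,|\hat{\mathcal C}|/\sigma_n-2z_{1-\alpha/2}\Bigr|\to0,\qquad
      \frac{\Var\hat\tau}{\sigma_n^2}\to1,\qquad
      \frac{\hat\tau-\tau}{\sigma_n}\xrightarrow{\;d\;}N(0,1).
      \]
\item Every sequence of exact confidence sets $\mathcal C$, even one designed for the true $F$,
      satisfies
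      \begin{equation}\label{eq:minimax}
      \liminf_n\ \sup_{\bth,s}\ \E_{\bth,s}|\mathcal C|/\sigma_n\ge2z_{1-\alpha/2}.
      \end{equation}
      If $\ba\perp\Qm^{-1}\dbar$, the supremum may be restricted to $s=0$.
\item At any sequence of parameter values, with no offset, such sets satisfy
      \[
      \liminf_n\E_{\bth,0}|\mathcal C|/\sigma_n
      \ge2\bigl\{(1-\alpha)z_{1-\alpha}+\Phi'(z_{1-\alpha})\bigr\}.
      \]
\end{enumerate}
If instead $v(\ba)=\infty$, every exact set has infinite expected length at every $n$, $\bth$
and $F\in\mathcal F$.
\end{theorem}

\begin{proof}
Exactness and unbiasedness follow from Lemma~\ref{lem:exact} and Theorem~\ref{thm:sep}. For
items~1--3, rescale $\ba$ so that $\norm\bc=1$ and $\sigma_n=\sigma:=J^{-1/2}$.

\emph{Item~1.} By Lemma~\ref{lem:exact}, nothing depends on $\bth$ or $s$.
From~\eqref{eq:sep2} and $\Pi_{ii}\le1$,
\[
\E\sum_iu_i^2\Pi_{ii}\le2\E\norm{\bu-\bc}^2+2\sum_ic_i^2\,\E\,\Pi_{ii}\le2\ell(\ba)+58\eta .
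\]
Also $\E\norm\bu^2\le2$ and $(Kq/n)^{1/4}\le\delta_n^{1/6}$. Since $\bu-\bc\perp\one$ and
$\gamma_S\le c_2$, the variable $\{\Pm^k(\bu-\bc)\}\T\chi_S(\beps)$ has second moment at most
$14c_2\eta$. Lemma~\ref{lem:expand} therefore gives, for every $k$,
\begin{equation}\label{eq:lin}
\E\bigl\{e_k-\hat m-(\Pm^k\bc)\T\chi_S(\beps)\bigr\}^2\le CS^5\delta_n^{1/6}.
\end{equation}
The right-hand side tends to zero by~\eqref{eq:tuning}. For $1\le k<K$ we have
$\bu\T\Pm^k\bc=0$, so
\begin{equation}\label{eq:orth}
\E|\bc\T\Pm^k\bc|\le\E\norm{\bu-\bc}\le\sqrt{14\eta}.
\end{equation}
The average of the vectors $\Pm^k\bc$, $1\le k<K$, thus has expected squared norm at most
$1/(K-1)+\sqrt{14\eta}\le C\delta_n^{1/6}$. The term $\hat m$ cancels in
$\hat\tau-\tau=e_0-(K-1)^{-1}\sum_{k\ge1}e_k$, and we obtain
\begin{equation}\label{eq:point}
\E\bigl\{\hat\tau-\tau-\bc\T\chi_S(\beps)\bigr\}^2\le CS^5\delta_n^{1/6}.
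\end{equation}

Put $\xi_k=\sigma(\Pm^k\bc)\T\psi(\beps)$. By Lemma~\ref{lem:oracle} and $\bc\perp\one$, the
differences $(\hat\tau-\tau)/\sigma-\xi_0$ and $(e_k-\hat m)/\sigma-\xi_k$ tend to zero in mean
square, uniformly in $k$. Given $\Pm$, each $\xi_k$ has variance one and is a weighted sum of
independent identically distributed variables. The largest weight tends to zero
by~\eqref{eq:ell}, so the Lindeberg condition holds. This proves the claims about $\hat\tau$.

By~\eqref{eq:orth}, the same argument shows that $(\xi_k,\xi_l)$ converges to a standard
bivariate normal vector along every sequence of pairs $k\ne l$. Hence, for a bounded Lipschitz
function $\phi$, the average of $\phi(\xi_1),\dots,\phi(\xi_{K-1})$ has mean tending to
$\int\phi\,d\Phi$ and variance tending to zero. The empirical law of $(e_k-\hat m)/\sigma$,
$1\le k<K$, therefore converges weakly to $\Phi$ in probability. Since
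$j_\alpha/K\to\alpha/2$, we get $|\hat{\mathcal C}|/\sigma\to2z_{1-\alpha/2}$ in probability.
For each choice of sign, at least $j_\alpha$ of the numbers $|e_k-\hat m|$ are no smaller than
$|\hat\tau^\pm-\hat m|$. So
\begin{equation}\label{eq:ui}
\E|\hat{\mathcal C}|^2\le\frac4{j_\alpha}\sum_{k\ge1}\E(e_k-\hat m)^2
\le\frac{8K}{j_\alpha}\bigl(\gamma_S+CS^5\delta_n^{1/6}\bigr).
\end{equation}
The right-hand side is bounded, so the convergence also holds in mean.

\emph{Exact sets remain valid under offsets.} Let $F_s$ be $F$ shifted by $s$. For
$0<\lambda<1$ the mixture $(1-\lambda)F_s+\lambda F_{-s(1-\lambda)/\lambda}$ belongs to
$\mathcal F$. Its $n$-fold product is within $n\lambda$ of that of $F_s$ in total variation.
Letting $\lambda\to0$ shows that every exact set satisfies
\begin{equation}\label{eq:offset}
\Prob_{\bth,s}(\ba\T\bth\in\mathcal C)\ge1-\alpha\qquad\text{for all }\bth,s .
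\end{equation}
If $v(\ba)=\infty$, put $\bth_*=\Qm^{-1}\dbar$. Then $\Xm\bth_*=\one$ and $\ba\T\bth_*\ne0$.
Since $\Prob_{\bth,0}=\Prob_{\bth+t\bth_*,-t}$ for all $t$, every real number lies in
$\mathcal C$ with probability at least $1-\alpha$. Fubini's theorem gives the last assertion of
the theorem.

\emph{Item~2.} The vector $t\sigma\bc$ has the form $\Xm\bth+s\one$ with $\ba\T\bth=t\sigma$,
and one can take $s=0$ if $\ba\perp\Qm^{-1}\dbar$. Let $p_t$ be the density of
$t\sigma\bc+\beps$, and let $L_t=p_t(\beps)/p_0(\beps)$. We use local asymptotic normality of
regression alternatives \citep[Sect.~VI.2.1]{hajeksidak}: if $J<\infty$, $\bc\perp\one$,
$\norm\bc=1$ and $\max_i|c_i|\to0$, then for each $t$
\begin{equation}\label{eq:lan}
\log L_t=t\xi_0-t^2/2+o_p(1),\qquad \xi_0\xrightarrow{\;d\;}N(0,1).
\end{equation}
Put $\mathcal L_n=\sup_t\E_t|\mathcal C|/\sigma$ and $\kappa=\Phi'(z_{1-\alpha/2})$.
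By~\eqref{eq:offset} and Fubini's theorem, for $T>0$,
\begin{align*}
2T(1-\alpha-\kappa\mathcal L_n)
&\le\int_{-T}^T\bigl\{\Prob_t(t\sigma\in\mathcal C)-\kappa\,\E_t|\mathcal C|/\sigma\bigr\}\,dt\\
&\le\int_{-T}^T\int\Bigl(p_t(\by)-\kappa\int_{-T}^Tp_x(\by)\,dx\Bigr)_+d\by\,dt .
\end{align*}
The integral over $\by$ is at most one. For $|t|\le T-A$, a translation bounds it by
$\E(1-\kappa\int_{-A}^AL_x\,dx)_+$. Divide by $2T$ and let $T\to\infty$. For every $A>0$ this
gives
\[
1-\alpha-\kappa\mathcal L_n\le\E\Bigl(1-\kappa\int_{-A}^A\min(L_x,A)\,dx\Bigr)_+ .
\]
Now let $n\to\infty$, using~\eqref{eq:lan} and bounded convergence, and then let $A\to\infty$.
Since $\int e^{x\xi-x^2/2}dx=1/\Phi'(\xi)$, the right-hand side tends to
$\int(\Phi'-\kappa)_+=1-\alpha-2\kappa z_{1-\alpha/2}$. This proves~\eqref{eq:minimax}.

\emph{Item~3.} By~\eqref{eq:offset}, the event $\{\tau+t\sigma\in\mathcal C\}$ has probability
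at least $1-\alpha$ when the mean vector is $\Xm\bth+t\sigma\bc$. By~\eqref{eq:lan} and the
Neyman--Pearson lemma, its probability under $\Prob_{\bth,0}$ has lower limit at least
$\Phi(z_{1-\alpha}-|t|)$. The integral of this probability over $t$ is
$\E_{\bth,0}|\mathcal C|/\sigma$. Fatou's lemma and the formula
$\int_0^\infty\Phi(z-t)\,dt=z\Phi(z)+\Phi'(z)$ complete the proof.
\end{proof}

\begin{remark}[The role of the offset]
Noise with an offset is a limit in total variation of mean-zero noise, so at a given $n$ the
two classes cannot be told apart. This is why $s$ appears in~\eqref{eq:minimax}. Item~3 shows
that the factor $1/(1-\pi)$ does not come from this choice of criterion. At $\alpha=0.05$, a
set tailored to one parameter value and one noise law, with no offset, is asymptotically at
most about $15\%$ shorter than $\hat{\mathcal C}$.
\end{remark}

\subsection{Necessity of the leverage condition}

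The next bound holds at every sample size. It applies to all estimators, including biased ones
and those that use the true density.

\begin{theorem}\label{thm:leverage}
Let $F\in\mathcal F$ be non-Gaussian with $J<\infty$. There is a constant $k_F>0$ such that,
for every design, every contrast with $v(\ba)<\infty$ and every estimator $\check\tau$,
\begin{equation}\label{eq:lower}
\sup_{\bth,s}\E_{\bth,s}(\check\tau-\tau)^2\ge\sigma_n^2\bigl\{1+k_F\,\ell(\ba)\bigr\}.
\end{equation}
Consequently, along a sequence of designs, the maximal risk $\sigma_n^2(1+o(1))$ is attainable
uniformly over these contrasts if and only if $h\to0$. If $q/n\to0$, it is attainable for a
given sequence of contrasts if and only if $\ell(\ba)\to0$.
\end{theorem}

Inequality~\eqref{eq:lower} is proved in Appendix~\ref{app:lower}. For necessity of $h\to0$,
take $\bc$ to be a column of $\bm H$ whose diagonal entry is $h$, and put $\ba=\Xm\T\bc$. Then
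$\ell(\ba)\ge h^2$. Sufficiency is item~1 of Theorem~\ref{thm:main}, which with $\delta_n=2h$
holds along every sequence of contrasts.

\subsection{Consequences}

\begin{corollary}[Model with a constant term]\label{cor:constant}
Suppose that the model has an intercept and $h\to0$. Every contrast of the slopes then has an
exact interval and an unbiased estimator that attain the oracle variance
$\ba\T\Qm^{-1}\ba/(nJ)$, in the sense of item~1 of Theorem~\ref{thm:main}, for every
$F\in\mathcal F$ with $J<\infty$. A contrast that involves the intercept has no exact interval
of finite expected length.
\end{corollary}

\begin{proof}
Here $\pi=1$, and $\Qm^{-1}\dbar$ is the coordinate vector of the intercept. So
$v(\ba)=\ba\T\Qm^{-1}\ba$ in the first case and $v(\ba)=\infty$ in the second.
\end{proof}

\begin{corollary}[Noise without a regular density]\label{cor:finite}
Under items~1--3 of Assumption~\ref{ass:reg}, at every $n$,
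\[
(\Var\hat\tau)^{1/2}\le\{v(\ba)/n\}^{1/2}\bigl(\gamma_S^{1/2}+CS^{5/2}\delta_n^{1/12}\bigr),
\qquad\gamma_S\le c_2 .
\]
If $J=\infty$, both $(\Var\hat\tau)^{1/2}$ and $\E|\hat{\mathcal C}|$ are
$o(\{v(\ba)/n\}^{1/2})$.
\end{corollary}

\begin{proof}
Inequalities~\eqref{eq:point} and~\eqref{eq:ui} do not use $J<\infty$. Combine them with
Lemma~\ref{lem:oracle}.
\end{proof}

Least squares with a fitted intercept has variance $c_2v(\ba)/n$. Learning the score therefore
does no first-order harm, uniformly over laws with a bounded fourth moment, including discrete
laws.

\begin{corollary}[The linear cyclic procedure]\label{cor:linear}
Take $\hat\phi=0$, and suppose that $v(\ba)<\infty$ and $q/n\to0$. Let the errors be
independent with a fixed law of variance $c_2<\infty$. If they are Gaussian, or if
$\max_i|c_i|/\norm\bc\to0$, then
$\E|\hat{\mathcal C}|\sim2z_{1-\alpha/2}\{c_2v(\ba)/n\}^{1/2}$.
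\end{corollary}

\begin{proof}
Now $e_k=(\Pm^k\bu)\T\beps$ identically. Repeat the proof of item~1 of Theorem~\ref{thm:main}
with $\hat m=0$ and $\xi_k=(\Pm^k\bc)\T\beps/\sqrt{c_2}$. For Gaussian errors the $\xi_k$ are
jointly normal given $\Pm$, so the Lindeberg condition is not needed.
\end{proof}

Under Gaussian noise, then, a cyclic permutation interval is asymptotically as short as the $t$
interval of the regression with an intercept, on every design with $p=o(n)$.

\subsection{Relation to the asymptotic rank-one results}

Put $\gor=1/(c_2J)$. Table~\ref{tab:compare} lists three covariances of the form
$\Sor+\lambda\,c_2\,\Qm^{-1}\dbar\dbar\T\Qm^{-1}$. The first is the formula of \citet{zab} for
a basis that spans the true score. The second is the inverse of the semiparametric information
$J(\Qm-\dbar\dbar\T)+\dbar\dbar\T/c_2$ for mean-zero errors \citep[see][]{schick}. The third
is~\eqref{eq:Sex}.

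\begin{table}[ht]
\caption{Coefficient of the rank-one term under three requirements}\label{tab:compare}
\centering
\begin{tabular}{lcc}
\toprule
Procedure & $\lambda$ & $\lambda$ at $\pi=1$\\
\midrule
plug-in estimator with estimated centering & $1-\gor$ & $1-\gor$\\
best regular estimator & $\gor(1-\gor)/\{1-(1-\gor)\pi\}$ & $1-\gor$\\
best exact interval (Theorem~\ref{thm:main}) & $\gor/(1-\pi)$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

The term $\dbar\dbar\T/c_2$ in the information is contributed by the restriction $\E\veps=0$.
An exact procedure cannot rely on this restriction, because a rare distant value can balance
any offset. Deleting the term leaves $J(\Qm-\dbar\dbar\T)$, whose inverse is $\Sex$.
Theorem~\ref{thm:main} states that nothing further is lost.

\section{Consequence for the variance reduction factor}

\citet{zab} measures the loss by the trace ratio to least squares, through the design weight
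$R_D=\norm{\Qm^{-1}\dbar}^2/\tr\Qm^{-1}$.

\begin{corollary}\label{cor:g}
For $\pi<1$,
\[
\frac{\tr\Sex}{c_2\tr\Qm^{-1}}=\gor\Bigl(1+\frac{R_D}{1-\pi}\Bigr),\qquad
\max_{\ba\ne\bm0}\frac{\ba\T\Sex\ba}{c_2\,\ba\T\Qm^{-1}\ba}=\frac{\gor}{1-\pi}.
\]
\end{corollary}

\begin{proof}
The first formula is the trace of~\eqref{eq:Sex}. For the second, the Cauchy--Schwarz
inequality gives $\max_{\ba}(\ba\T\Qm^{-1}\dbar)^2/\ba\T\Qm^{-1}\ba=\pi$.
\end{proof}

To first order, the exact intervals are therefore shorter than the usual least-squares
intervals for all contrasts precisely when $\pi<1-\gor$. For harmonics sampled uniformly over
whole periods, $\pi=0$, and the full oracle gain is available with guaranteed coverage.

\section{Scope and limits}\label{sec:limits}

\subsection{Signal and noise}
Lemma~\ref{lem:exact} needs residuals from which the signal disappears identically. A nonlinear
signal can be removed by projection only approximately, so the lemma does not apply to it.
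Serially dependent or heteroscedastic noise is in general not exchangeable and is not covered
either. The fourth moment is used for the accuracy of the adaptive step, in
Lemma~\ref{lem:expand}. We do not know whether a second moment would suffice under the sole
condition $h\to0$.

\subsection{Sample sizes and computation}
Coverage is a finite-sample statement, whereas oracle length is a limit. A bounded interval
needs $K\ge2/\alpha$, and admissibility needs $n>Kq$. The guarantee of Theorem~\ref{thm:sep}
starts only at $n\ge16K^2q$. The constants and exponents have not been optimized, and no
simulations are reported. The sampler runs in polynomial time, but we do not claim that it is
fast. Any admissible permutation chosen from the design preserves exactness, and the design
quantities in~\eqref{eq:expand} can be computed for it before the data are seen.

\section{Conclusions}

In a linear signal model, finite-sample coverage under every noise law is compatible with the
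accuracy of an oracle that knows the density. The first-order cost is the single term
$\{J(1-\pi)\}^{-1}\Qm^{-1}\dbar\dbar\T\Qm^{-1}$, and no exact procedure has a smaller minimax
length. The bound is attained on every sequence of designs with vanishing leverage, and for
non-Gaussian noise no estimator attains it for all contrasts on any other sequence. Permuted
copies of the design provide both the interval and an exact bias correction, and determinant
weights make the cost of fitting the copies negligible.

\appendix

\section{Proofs}

\subsection{Influence of the residuals and the estimated weights}\label{app:expand}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Put $\Lambda=\sum_iu_i^2\Pi_{ii}$ and $\bm\nu=\Pim\beps$. Then $\bm r=\beps-\bm\nu$ and
$\E\nu_i^2=c_2\Pi_{ii}$. Let $\zeta_j(x)=\varphi_j(x)-x\,\E\varphi_j'(\veps)$, so that
\[
|\zeta_j'|\le2,\qquad|\zeta_j''|\le1,\qquad\E\zeta_j'(\veps)=0,\qquad\Var\zeta_j'(\veps)\le1 .
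\]
Since $\bu\T\bm r=0$, we have $\bu\T\varphi_j(\bm r)=\bu\T\zeta_j(\bm r)=Y_j+\Delta_j$, where
\[
Y_j=\bu\T\zeta_j(\beps),\qquad
\Delta_j=\sum_iu_i\{\zeta_j(\veps_i-\nu_i)-\zeta_j(\veps_i)\}.
\]
Put $\hat m=\sum_j\hat w_j\E\Delta_j$. Then
\begin{equation}\label{eq:decomp}
e_0-\hat m-\bu\T\chi_S(\beps)=\sum_j\hat w_j(\Delta_j-\E\Delta_j)+\sum_j(\hat w_j-w_j^*)Y_j .
\end{equation}
The variable $\hat m$ does not change when $\beps$ is replaced by $\Pm^{-k}\beps$.
By~\eqref{eq:shift} it is therefore enough to bound the second moment of~\eqref{eq:decomp}.

\emph{The first sum.} Fix a basis function and drop its index. Let $\Delta^{(l)}$ and
$\bm\nu^{(l)}$ be $\Delta$ and $\bm\nu$ with $\veps_l$ replaced by zero. The Efron--Stein
inequality \citep[Theorem~3.1]{blm} gives $\Var\Delta\le\sum_l\E(\Delta-\Delta^{(l)})^2$.
Define
\[
G_l=\sum_{i\ne l}u_i\Pi_{il}\,\zeta'(\veps_i-\nu_i^{(l)}),\qquad t_l=\sum_i|u_i|\Pi_{il}^2 .
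\]
We have $\nu_i=\nu_i^{(l)}+\Pi_{il}\veps_l$. Apply the Lipschitz bound to the term $i=l$ and
Taylor's formula to the other terms. This gives
\begin{equation}\label{eq:es}
|\Delta-\Delta^{(l)}|\le2|u_l|\bigl(|\nu_l|+|\nu_l^{(l)}|\bigr)+|\veps_l|\,|G_l|
+\tfrac12\veps_l^2t_l .
\end{equation}
The second moments of the first term sum to at most $16c_2\Lambda$. Since
$\sum_i\Pi_{il}^2=\Pi_{ll}\le1$, the Cauchy--Schwarz inequality gives
\[
\sum_lt_l^2\le\sum_l\sum_iu_i^2\Pi_{il}^2=\Lambda .
\]
So the second moments of the last term in~\eqref{eq:es} sum to at most $m_4\Lambda/4$.

For the middle term, $G_l$ is independent of $\veps_l$, so $\E\veps_l^2G_l^2=c_2\E G_l^2$. Let
$\bm g$ have coordinates $u_i\zeta'(r_i)$. Then
\[
|G_l|\le|(\Pim\bm g)_l|+2|u_l|\Pi_{ll}+|\veps_l|\,t_l .
\]
Let $\bm g^\circ$ have coordinates $u_i\zeta'(\veps_i)$. These are independent and centered, so
$\E\norm{\Pim\bm g^\circ}^2\le\Lambda$. Also
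$\E\norm{\bm g-\bm g^\circ}^2\le\sum_iu_i^2\E\nu_i^2=c_2\Lambda$. Hence
$\sum_l\E G_l^2\le C\Lambda$, and $\Var\Delta\le C\Lambda$. Since $\norm{\hat\bw}\le S$, the
first sum in~\eqref{eq:decomp} has second moment at most $CS^3\Lambda$.

\emph{The second sum.} Put $\varphi_0(x)=x$ and $\rho=Kq/n$. The function $V(\bw,G)$ is the
quadratic form of the matrix with entries $\Cov_G(\varphi_j,\varphi_l)$, $0\le j,l\le S$,
evaluated at the vector $(1-\sum_jw_j\E_G\varphi_j',\ \bw)$. When $\norm\bw_1\le S$, this
vector has $\ell_1$ norm at most $3S$.

All the functions $\varphi_j$ and $\varphi_j'$ are $1$-Lipschitz. Replacing the residuals by
the errors therefore changes an empirical covariance by at most $2\norm{\bm\nu}\norm\beps/n$,
and an empirical mean of $\varphi_j'$ by at most $\norm{\bm\nu}/\sqrt n$. Here
$\E\norm{\bm\nu}^2=c_2(Kq+1)$. The corresponding statistics of the errors differ from their
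population values by at most $Cn^{-1/2}$ in mean. Thus each of these $O(S^2)$ statistics of
$\hat F$ is within $C\rho^{1/2}$ of its population value in mean, and
\[
\Theta:=\sup_{\norm\bw_1\le S}|V(\bw,\hat F)-V(\bw,F)|\qquad\text{satisfies}\qquad
\E\Theta\le CS^4\rho^{1/2}.
\]
By strong convexity, the population objective in~\eqref{eq:w} at $\hat\bw$ exceeds its minimum
by at least $\norm{\hat\bw-\bw^*}^2/S$. By the definition of $\hat\bw$, it exceeds the minimum
by at most $2\Theta$. Since also $\norm{\hat\bw-\bw^*}\le2S$,
\[
\E\norm{\hat\bw-\bw^*}^4\le8S^3\,\E\Theta\le CS^7\rho^{1/2}.
\]
As $\bu\perp\one$, each $Y_j$ is a sum of independent centered variables. So
$\E Y_j^4\le C\norm\bu^4$ and $\E(\sum_jY_j^2)^2\le CS^2\norm\bu^4$. By the Cauchy--Schwarz
inequality, the second sum in~\eqref{eq:decomp} has second moment at most
$CS^{9/2}\rho^{1/4}\norm\bu^2$. The two bounds give~\eqref{eq:expand}.
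\end{proof}

\subsection{The leverage lower bound}\label{app:lower}

\begin{proof}[Proof of~\eqref{eq:lower}]
We first find a bounded smooth function $\omega$, with bounded derivative, such that
\[
\E\omega(\veps)=0,\qquad
b_\omega:=\E\bigl[\psi(\veps)\{\omega(\veps)\psi(\veps)-\omega'(\veps)\}\bigr]\ne0 .
\]
Suppose that there is none. Taking $\omega=\phi-\E\phi(\veps)$ with $\phi\in C_c^\infty$ gives
$\int\phi\,(\psi^2-J)f+\int\phi'f'=0$. Thus $f''=(\psi^2-J)f$ in the sense of distributions.
The right-hand side is integrable, so $f'$ is absolutely continuous, and $(\log f)''=-J$ on
each component of $\{f>0\}$. On such a component $f$ is a multiple of a Gaussian density, so it
cannot tend to zero at a finite endpoint. By continuity the component is $\R$. Then $F$ is
Gaussian, a contradiction.

Normalize $\norm\bc=1$ and assume that the maximal risk is finite. Every mean vector
$\bm\mu=\Um\bbe$ has the form $\Xm\bth+s\one$ with $\tau=\bc\T\bm\mu$. Give $\bbe$ the prior
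$N(\bm0,\lambda^2\bm I)$, let $\varrho$ be the resulting density of $\bm\mu$ on the span of
$\Um$, and put $D=\check\tau-\bc\T\bm\mu$. For a bounded smooth map $\bm g$ from $\R^n$ to the
span of $\Um$, with bounded derivatives, define
\[
\Psi_{\bm g}=\bm g(\beps)\T\psi(\beps)-\dv\bm g(\beps).
\]
Write $p(\beps)=\prod_if(\veps_i)$. The divergence in $\bm\mu$ of
$\varrho(\bm\mu)\,p(\by-\bm\mu)\,\bm g(\by-\bm\mu)$ equals
$\varrho\,p\,(\Psi_{\bm g}-\bm g\T\bm\mu/\lambda^2)$. Multiply it by $D$, integrate by parts in
$\bm\mu$, and integrate over $\by$. Boundary terms vanish because $f$ is bounded and $\varrho$
is Gaussian, and all terms are integrable by the Cauchy--Schwarz inequality. With the design
fixed and $\lambda\to\infty$, we obtain
\begin{equation}\label{eq:vt}
\E[D\Psi_{\bm g}]=\bc\T\E\bm g(\beps)+O(1/\lambda).
\end{equation}

The constant field $\bm g=\bc/J$ gives $\Psi_1=\bc\T\psi(\beps)/J$, with $\E\Psi_1^2=1/J$.
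By~\eqref{eq:vt},
\[
\E D^2=1/J+\E(D-\Psi_1)^2+o(1).
\]
The field $\bm g(\beps)=\bm H\,(c_i\omega(\veps_i))_{i\le n}$ has mean zero and gives
\[
\Psi_2=\sum_{i\ne j}H_{ij}c_j\,\omega(\veps_j)\psi(\veps_i)
+\sum_ih_ic_i\,(\omega\psi-\omega')(\veps_i).
\]
The functions $\omega$, $\psi$ and $\omega\psi-\omega'$ are centered, so terms with different
sets of indices are orthogonal. Since $\sum_iH_{ij}^2=h_j$,
\[
\E\Psi_2^2\le C_\omega\,\ell(\ba),\qquad\E[\Psi_1\Psi_2]=b_\omega\,\ell(\ba)/J,
\]
where $C_\omega=2J\,\E\omega^2+\E(\omega\psi-\omega')^2$. By~\eqref{eq:vt},
$\E[D\Psi_2]\to0$. The Cauchy--Schwarz inequality now gives
$\liminf\E(D-\Psi_1)^2\ge b_\omega^2\ell(\ba)/(J^2C_\omega)$. The maximal risk is at least the
Bayes risk $\E D^2$, so~\eqref{eq:lower} holds with $k_F=b_\omega^2/(JC_\omega)$.
\end{proof}

\subsection{Sampling the orderings}\label{app:sampler}

By the calculation that gave~\eqref{eq:det}, averaging~\eqref{eq:weight} over later blocks
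multiplies the Gram determinant of the earlier blocks by a constant. The blocks can therefore
be ordered one after another. At each stage one has to draw $\bm R$ with probability
proportional to $\Gr[\bm Y,\bm R\bm A]$, for known $\bm Y$ and $\bm A$. We assign the rows one
at a time. It is enough to compute the average of this determinant over all completions of a
partial assignment.

Suppose that $r$ rows remain. Let $\bm Y_0$ and $\bm A_0$ be the remaining rows of $\bm Y$ and
$\bm A$, centered and expressed in an orthonormal basis of $\one^\perp\subset\R^r$. In this
basis a uniform completion acts as a random orthogonal matrix $\bm O$. The Gram matrix is
$\bm G+\bm B\T\bm\Omega\bm B$, where $\bm G$ is known and
\[
\bm B=\diag(\bm Y_0,\bm A_0),\qquad
\bm\Omega=\begin{pmatrix}\bm0&\bm O\\ \bm O\T&\bm0\end{pmatrix}.
\]
We claim that
\begin{equation}\label{eq:sampler}
\E\det(\bm G+\bm B\T\bm\Omega\bm B)
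=\sum_{j=0}^{r-1}(-1)^j\binom{r-1}j^{-1}
[s^jt^j]\det\bigl\{\bm G+\diag(s\bm Y_0\T\bm Y_0,\ t\bm A_0\T\bm A_0)\bigr\},
\end{equation}
where $[s^jt^j]$ extracts a coefficient.

By continuity we may take $\bm G$ invertible. Put $\bm L=\bm B\bm G^{-1}\bm B\T$. By the
Cauchy--Binet formula, the determinant on the left equals
$\det\bm G\sum_{\mathcal I,\mathcal J}\det\bm\Omega_{\mathcal I\mathcal J}
\det\bm L_{\mathcal J\mathcal I}$. Each nonzero minor of $\bm\Omega$ is, up to sign, a product
of two minors of $\bm O$. The exterior powers of $\one^\perp$ are pairwise inequivalent
irreducible representations, since they correspond to distinct hook partitions
\citep[Lecture~4]{fulton}. By Schur orthogonality, distinct minors of $\bm O$ are orthogonal,
and a minor of order $j$ has second moment $\binom{r-1}j^{-1}$. Hence
$\E\det\bm\Omega_{\mathcal I\mathcal J}$ vanishes unless $\mathcal I=\mathcal J$ and this set
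has the same number $j$ of indices in each half. In that case it equals
$(-1)^j\binom{r-1}j^{-1}$. The corresponding principal minors of $\bm L$ sum to
$[s^jt^j]\det\{\bm I+\diag(s\bm I,t\bm I)\bm L\}$, which proves~\eqref{eq:sampler}.

The right-hand side of~\eqref{eq:sampler} is obtained by interpolation from $O(m^2)$
determinants of order at most $m$. Each block requires $O(m^2)$ such averages.

\end{document}
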